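# A Quantum Arrhenius Law for Tunneling Walks on Nonconvex Landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum tunneling walk of Liu, Su and Li moves between the minima of a nonconvex function, provided that the minima are in resonance. We remove this restriction by damping the walk with the Chen–Kastoryano–Gilyén Gibbs sampler, using momentum kicks as jumps. For every smooth Morse function with at least two local minima on a torus of fixed dimension, we prove that the mixing time from bounded-energy states at temperature $h/\beta$ is $\exp((W_\beta+o(1))/h)$ as $h\to0$. The constant $W_\beta$ is an explicit minimax in which crossing a barrier at energy $E$ costs $\beta E$ plus twice the Agmon distance at that energy. No symmetry, analyticity or hypothesis on tunneling paths is needed. No detailed-balanced bath that couples to position, with polynomially bounded rates and energy resolution, has a smaller exponent, and coherent evolution can at most halve it. The exponent is that of stochastic gradient descent at high temperature, and it tends to twice an Agmon distance at low temperature. Its barriers are exactly the mountain-pass levels of the Euclidean action on loops.

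## 1 Introduction

Stochastic gradient descent (SGD) with learning rate $s$ is often modeled by the diffusion $dx=-\nabla f\,dt+\sqrt s\,dW$. Its speed is known on every Morse landscape. By the Arrhenius law, the relaxation time is $\exp((2H_f+o(1))/s)$, where $H_f$ is the Morse saddle barrier [HKS89, SSJ23].

Liu, Su and Li [LSL23] proposed to pass through barriers instead of climbing them. Their quantum tunneling walk (QTW) evolves a wave packet under
$$H=-h^2\Delta+f,$$
where $h$ is the quantum learning rate. It changes wells in time about $e^{S_0/h}$, with $S_0$ an Agmon distance. Since QTW conserves energy, their analysis requires all local minima to be global and their local ground energies to agree to all orders in $h$. Thus it does not cover the escape from a bad local minimum. Their first open question asks about more general landscapes, and their third asks for other evolution equations. Adding friction is a natural response to both, and it leads to two questions.

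**Question 1.1.** *How long does a damped tunneling walk take on an arbitrary landscape?*

**Question 1.2.** *When is this shorter than the time taken by classical dynamics?*

For a single barrier, physics predicts an answer through instantons [Mil75, CC77, Aff81]. The rigorous theory is narrower. It gives the splitting between resonant ground states [Sim84, HS84], and the decay rate of a well in an island under analyticity and geometric hypotheses [HS86, FLM11].

For open systems, quantum Langevin dynamics was proposed as an optimizer in [CLW+23], and its metastability is studied in [LCL26]. Bottleneck arguments give one-sided bounds for Gibbs samplers on spin systems [GKZ24]. Witten Lindbladians in one dimension relax at the classical rate [BZ26]. To our knowledge, matching exponential bounds on general multidimensional landscapes were not known for any quantum Gibbs sampler of $H$.

**Contributions.** Throughout, $f$ is a fixed smooth Morse function on the torus $\mathbb T^d$ with at least two local minima, $\beta>0$ is fixed, and $h\to0$. Let $\operatorname{dist}_E$ be the distance in the metric $\sqrt{(f-E)_+}\,|dx|$. For local minima $m,m'$ put
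$$\Phi(m,m')=\min_{E\ge \max(f(m),f(m'))}\big[\beta E+2\operatorname{dist}_E(m,m')\big].\tag{1}$$
Let $\Phi^*(m,m')$ be the minimum, over chains of local minima from $m$ to $m'$, of the largest $\Phi$ along the chain. Fix a global minimum $m_*$ and define
$$W_\beta=\max_{m\ne m_*}\big[\Phi^*(m,m_*)-\beta f(m)\big].\tag{2}$$

**Theorem 1.1** (Quantum Arrhenius law; informal version of Theorem 3.1). *Damp QTW with the Metropolis Gibbs sampler of [CKG23] at temperature $h/\beta$, with the momentum kicks and the frequency cutoff of Definition 3.2. The mixing time from states of bounded energy is $\exp((W_\beta+o(1))/h)$. The same holds for the sampler alone.*

The Gibbs state concentrates at the global minima, so this walk minimizes $f$ from any initial well. Its exponent is optimal in a large class.

**Theorem 1.2** (Speed limit; informal version of Theorem 3.2). *Every detailed-balanced bath that couples to functions of position, with rates and inverse energy resolution polynomial in $1/h$, needs time $\exp((W_\beta-o(1))/h)$ to mix. If the coherent evolution is added, with arbitrarily weak damping, the time is still at least $\exp((W_\beta/2-o(1))/h)$.*

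For two equally deep wells, $W_\beta/2\to S_0$ as $\beta\to\infty$, which is the exponent of [LSL23].

For Question 1.2 we make two comparisons.

- *SGD (Theorem 4.2).* At the same temperature SGD has exponent $\beta H_f$, and always $W_\beta\le\beta H_f$. Equality holds if $\nabla^2f\succeq-2\pi^2/\beta^2$ everywhere. The inequality is strict if every index-one saddle has an eigenvalue below $-2\pi^2/\beta^2$.
- *Path integrals (Theorem 4.1).* Instanton calculations suggest that path-integral Monte Carlo shares the exponent of incoherent tunneling [IMS+16, SHO+26], while [Has13, AA17] identify obstructions. We prove that $\Phi^*(m,m')$ always equals the mountain-pass level of the Euclidean action between the constant loops at $m$ and $m'$.

Like the semiclassical results of [LSL23], these are statements about dynamics in fixed dimension. They are not query separations.

The main difficulty is to show that tunneling really occurs at the Agmon rate. Above the bottom of a well the eigenfunctions oscillate, so their contributions could cancel. In Theorem 3.3 we show that such cancellation would continue a block of the resolvent analytically across the spectrum, in violation of the maximum principle. A second ingredient is time-reversal symmetry, which controls the coherences between energy levels.

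**Organization.** Section 2 collects preliminaries. Section 3 defines the walk and derives its mixing time from two propositions. Section 4 gives the classical comparisons, and Section 5 lists open problems. The remaining proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notations

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. For operators, $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the operator, trace and Hilbert–Schmidt norms. Constants may depend on $f,d,\beta$. In a factor $e^{C\varepsilon/h}$, the constant $C$ does not depend on $\varepsilon$.

We write $a\lesssim b$ if, for all $\varepsilon,K>0$,
$$a\le e^{\varepsilon/h}b+e^{-K/h}\quad\text{for all small }h.$$
This is uniform over bounded ranges of energies and over operators of norm at most one. It hides powers of $h$, and it survives multiplication of both sides by $e^{C/h}$. A quantity $\lesssim0$ is *negligible*.

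### 2.2 Classical preparations

**Assumption 2.1.** *The function $f\in C^\infty(\mathbb T^d)$ is Morse, $f(m_*)=\min f=0$, and the set $\mathcal M$ of local minima has at least two elements.*

Write $U_E=\{f\le E\}$. Each component of $U_E$ contains a local minimum and is connected by rectifiable paths. Let $\Phi^{\rm cl}(m,m')$ be the least $E$ for which $m$ and $m'$ lie in one component. The Morse saddle barrier is
$$H_f=\max_{m\ne m_*}\big[\Phi^{\rm cl}(m,m_*)-f(m)\big].$$

### 2.3 Quantum preparations

The Agmon distance $\operatorname{dist}_E(x,y)$ is the infimum of $\int\sqrt{(f-E)_+}\,|dx|$ over paths from $x$ to $y$. It is nonincreasing and upper semicontinuous in $E$. It is also right-continuous, and hence continuous. Indeed, the finitely many components of $U_{E+\kappa}$ have $\operatorname{dist}_E$-diameter tending to zero with $\kappa$. Outside them, the metrics at $E$ and $E+\delta$ agree up to a factor $\sqrt{1-\delta/\kappa}$.

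A *cut* is a nonempty proper subset $I\subset\mathcal M$. Put $f_I=\min_I f$ and
$$S_I(E)=\min\{\operatorname{dist}_E(m,m'):m\in I\cap U_E,\ m'\in (\mathcal M\setminus I)\cap U_E\},$$
$$\Phi_I=\min_E\,[\beta E+2S_I(E)],$$
where an empty minimum is $+\infty$. Then $\Phi^*(m,m')$ is the largest $\Phi_I$ over cuts separating $m$ from $m'$. Therefore
$$W_\beta=\max_{I\not\ni m_*}\,[\Phi_I-\beta f_I].\tag{3}$$
Local minima are strict, so $W_\beta>0$.

Let $(\psi_j)$ be a real orthonormal eigenbasis of $H$, with eigenvalues $E_j\ge0$. Matrix entries and transposes refer to this basis. Let $P_E$ project onto energies at most $E$, and put
$$n_E(y)^2=\sum_{E_j\le E}\psi_j(y)^2,\qquad G(z)=(H-z)^{-1}.$$
We use two standard consequences of elliptic regularity and the semiclassical functional calculus [DS99, Zwo12]. They hold for bounded $E$ and small $h$.

- **(F1)** The rank of $P_E$ is $O(h^{-d})$. Every $C^k$ norm of a unit vector in its range is bounded by a power of $1/h$.
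- **(F2)** For fixed $c>0$, we have $n_E\ge1$ on $U_{E-c}$.

Call an energy *clear* if its distance from the spectrum is at least $h^{d+1}$. By (F1), every fixed interval contains a clear energy when $h$ is small.

Set $\theta=\beta/h$ and $\rho=e^{-\theta H}/\operatorname{tr}e^{-\theta H}$, with eigenvalues $\rho_j$. The normalization lies between two powers of $h$. Define
$$\langle X,Y\rangle_\rho=\operatorname{tr}(\rho^{1/2}X^\dagger\rho^{1/2}Y),\qquad \operatorname{Var}(X)=\min_c\|X-c\|_\rho^2 .$$
If $\|X\|\le1$, the entries with $\max(E_i,E_j)>K$ contribute $\lesssim e^{-\theta K/2}$ to $\|X\|_\rho^2$.

Finally, $X(t)=e^{iHt}Xe^{-iHt}$, and $X^{[q]}$ is the operator with entries $q(E_i-E_j)X_{ij}$.

## 3 Damped Quantum Tunneling Walks

### 3.1 A one-dimensional example

Suppose $f$ has two minima $m_*,m$ on the circle. Let $S(E)$ be the smaller of the integrals $\int\sqrt{(f-E)_+}$ over the two arcs between them. Then
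$$W_\beta=\min_{E\ge f(m)}\big[\beta(E-f(m))+2S(E)\big].$$
The first term pays for heating the particle to energy $E$, and the second pays for tunneling at that energy. Taking $E$ at the top of the lower barrier gives the SGD exponent. Taking $E=f(m)$ gives pure tunneling. With many wells, each step of the route chooses its own energy, which leads to (1) and (2).

### 3.2 Definition of the walk

**Definition 3.1** (Local bath). A *local bath* is a family $B_a=A_a^{[q_a]}$, indexed by a measure space of total mass at most $h^{-C}$, with the following properties.

- Each $A_a$ is multiplication by a function of modulus at most one.
- The filters satisfy $|q_a(\nu)|+|q_a'(\nu)|\le h^{-C}e^{-\theta|\nu|/4}$.
- There is a measure-preserving involution $a\mapsto\bar a$ with $B_{\bar a}=B_a^\dagger$.

Put
$$L_a=\rho^{1/4}B_a\rho^{-1/4},\qquad J=\int L_a^\dagger L_a\,da,\qquad H_{\rm c}=\tfrac i2J^{[\tanh(\theta\nu/4)]}.$$
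For each $h$ we require that $H_{\rm c}$ is bounded and that $B_a,L_a$ are uniformly bounded. The generator on observables is
$$\mathcal D(X)=i[H_{\rm c},X]+\int L_a^\dagger XL_a\,da-\tfrac12\{J,X\}.$$

This is the detailed-balance construction of [CKG23, DLL24]. The bound on $q_a$ says that transition rates are at most polynomial in $1/h$.

**Definition 3.2** (Metropolis bath). Let $a=(k,\omega)$ with $k\in\mathbb Z^d$ and $|\omega|\le1/h$. Take
$$A_k=e^{2\pi ik\cdot x},\qquad q_a=e^{-\theta|\omega|/4}\chi_\omega,\qquad \chi_\omega(\nu)=e^{-(\nu-\omega)^2/h^2},$$
with measure $p_k\,d\omega/h$, where $p_k=(1+|k|)^{-d-1}$.

Up to normalization, this is the Gaussian-filtered sampler of [CKG23] with its Metropolis weight, cut off at very large energy transfers. It is a local bath. The filter bounds are immediate. The operators $B_a$, $L_a$ and $[H,L_a]$ are averages of $A_k(t)$ against integrable kernels, so $[H,J]$ is bounded. Since $\tanh(\nu)/\nu$ is the Fourier transform of an integrable function, $H_{\rm c}$ is bounded too.

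The *damped walk* with coupling $\gamma\in(0,1]$ and switch $\varkappa\in\{0,1\}$ evolves observables by
$$\partial_tX_t=i\varkappa[H,X_t]+\gamma\mathcal D(X_t).$$
States $\sigma_t$ evolve by duality. For $\varkappa=1$ this is QTW with friction, and for $\varkappa=0$ it is the Gibbs sampler alone.

The following form of the Dirichlet form is known [RFA24, CR25]. We check the normalization in Appendix B.1.

**Lemma 3.1.** *The generator $\mathcal D$ is self-adjoint for $\langle\cdot,\cdot\rangle_\rho$. With $g(t)=1/(\theta\cosh(2\pi t/\theta))$,*
$$\mathcal E(X):=-\langle X,\mathcal DX\rangle_\rho=\int g(t)\,\mathcal E_0(X(t))\,dt,\qquad \mathcal E_0(X)=\int\|[B_a,X]\|_\rho^2\,da.$$

Hence $\rho$ is stationary. Also $\|X_t\|\le\|X\|$, and
$$\tfrac{d}{dt}\|X_t\|_\rho^2=\tfrac d{dt}\operatorname{Var}(X_t)=-2\gamma\,\mathcal E(X_t).\tag{4}$$

### 3.3 Mixing time

Fix $E_{\max}>\max f$. Let $T_{\rm mix}$ be the first time at which $\|\sigma_t-\rho\|_1\le1/2$ for every initial state supported in the range of $P_{E_{\max}}$.

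**Theorem 3.1** (Quantum Arrhenius law). *Under Assumption 2.1, take the Metropolis bath, either value of $\varkappa$, and any $\gamma=\gamma(h)\in(0,1]$ with $h\log\gamma\to0$. Then*
$$\lim_{h\to0}h\log T_{\rm mix}=W_\beta .$$
*Moreover, for each $\varepsilon>0$, at time $e^{(W_\beta+\varepsilon)/h}$ the distance to $\rho$ tends to zero uniformly over these initial states. A position measurement then returns a point with $f\le\varepsilon$ with probability tending to one.*

**Theorem 3.2** (Speed limit). *Under Assumption 2.1, for every local bath and every $\gamma(h)\in(0,1]$,*
$$\liminf_{h\to0}h\log T_{\rm mix}\ge\begin{cases}W_\beta&\text{if }\varkappa=0,\\ W_\beta/2&\text{if }\varkappa=1.\end{cases}$$

The analytic input is a lower bound on tunneling that uses only the low-energy part of the spectrum. It is proved in Appendix A.

**Theorem 3.3** (Tunneling lower bound). *Let $\lambda'<\lambda''$, and suppose $[\lambda',\lambda'']$ contains no critical value of $f$. Split $U_{\lambda''}=U^-\sqcup U^+$ into nonempty unions of components, and put*
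$$S(\lambda)=\operatorname{dist}_\lambda(U^-\cap U_\lambda,\,U^+\cap U_\lambda).$$
*For every $\varepsilon>0$ there is $\eta>0$ with the following property. For all small $h$ and every $E\ge\lambda''$, some $z$ with $|\operatorname{Im}z|\ge\eta$ satisfies*
$$\|1_{U^+}P_EG(z)1_{U^-}\|\ge e^{-(S(\lambda')+\varepsilon)/h}.$$

Appendix B proves the next two propositions. The first relies on Theorem 3.3.

**Proposition 3.1** (Poincaré inequalities). *For the Metropolis bath and Hermitian $X$ with $\|X\|\le1$,*
$$\operatorname{Var}(X)\lesssim e^{W_\beta/h}\mathcal E(X),\qquad \|X-X^T\|_\rho^2\lesssim\mathcal E(X).$$

**Proposition 3.2** (A slow observable). *Let $I\not\ni m_*$ be a cut and let $\varepsilon>0$ be small. There is a real symmetric $X$, supported on bounded energies, with $0\le X\le1$ and*
$$\|X\|_\rho^2\lesssim e^{(C\varepsilon-\beta f_I)/h},\qquad \mathcal E(X)+\|[H,X]\|_\rho^2\lesssim e^{(C\varepsilon-\Phi_I)/h}$$
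*for every local bath. There are also unit vectors $\xi,\xi'$ in the range of $P_{f_I+C\varepsilon}$ with $\langle\xi,X\xi\rangle\to1$ and $\langle\xi',X\xi'\rangle\to0$.*

*Proof of Theorems 3.1 and 3.2.* **Upper bound.** Let $X$ be Hermitian with $\|X\|\le1$. By (4) and Proposition 3.1, for every $K$ and small $h$,
$$\operatorname{Var}(X_t)\le\exp\big(-2\gamma t\,e^{-(W_\beta+\varepsilon/2)/h}\big)+e^{-K/h}.$$
This is negligible at $t=e^{(W_\beta+\varepsilon)/h}$. For every $Y$ and every state $\sigma$ supported below energy $E$,
$$|\operatorname{tr}\sigma Y|\le\|P_EYP_E\|_2\lesssim e^{\theta E/2}\|Y\|_\rho.\tag{5}$$
Applying (5) to $Y=X_t-\operatorname{tr}\rho X$ shows that $\|\sigma_t-\rho\|_1\to0$. Finally, $\operatorname{tr}\rho f\le\operatorname{tr}\rho H\to0$, which gives the claim about the measurement.

**Lower bounds.** Take $I$ attaining (3), take $X$ from Proposition 3.2, and let $t\le e^{W_\beta/h}$. Since $\|X_t\|_\rho\le\|X\|_\rho$,
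$$\tfrac12\|X_t-X\|_\rho^2\le\langle X,X-X_t\rangle_\rho\le\int_0^t\Big(\gamma\sqrt{\mathcal E(X)\mathcal E(X_u)}+\varkappa\,|\langle[H,X],X_u\rangle_\rho|\Big)du .$$
By (4), $\int_0^\infty\mathcal E(X_u)\,du\le\|X\|_\rho^2/(2\gamma)$. So the first term contributes at most $\sqrt{t\,\mathcal E(X)}\,\|X\|_\rho$. The second contributes at most $\varkappa t\|[H,X]\|_\rho\|X\|_\rho$. Hence
$$e^{\theta f_I}\|X_t-X\|_\rho^2\lesssim e^{(C\varepsilon-W_\beta/2)/h}(\sqrt t+\varkappa t).\tag{6}$$

For the Metropolis bath we can do better. The matrix $[H,X]$ is antisymmetric, so it pairs only with the antisymmetric part of $X_u$. That part has norm $\lesssim\sqrt{\mathcal E(X_u)}$ by Proposition 3.1. Thus the last factor in (6) can be replaced by $\sqrt{t/\gamma}$.

Now let $h\log t$ stay below the claimed exponent by a fixed amount, and take $\varepsilon$ small. By (5) and (6), $\langle\xi,X_t\xi\rangle\to1$ and $\langle\xi',X_t\xi'\rangle\to0$. The two evolved states are at distance $2-o(1)$, so they cannot both be within $1/2$ of $\rho$. ∎

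## 4 Comparison Between Damped Tunneling Walks and Classical Algorithms

### 4.1 Path integrals

Path-integral algorithms move a loop $x\in H^1(\mathbb R/\beta\mathbb Z,\mathbb T^d)$ in the landscape
$$\mathcal A(x)=\int_0^\beta\Big(\tfrac14|\dot x|^2+f(x)\Big)dt$$
at temperature $h$. Their barriers are mountain-pass levels of $\mathcal A$.

**Theorem 4.1.** *Under Assumption 2.1, let $m\ne m'$ be local minima. The infimum of $\max\mathcal A$, over continuous paths of loops from the constant loop at $m$ to the constant loop at $m'$, equals $\Phi^*(m,m')$.*

The quantum walk and the classical loop therefore face the same barrier between any two wells, however many tunneling paths there are. We do not claim that their mixing times agree, since $\mathcal A$ can have additional, nonconstant local minima.

### 4.2 Stochastic gradient descent

SGD has temperature $h/\beta$ when $s=2h/\beta$. Its relaxation time is then $\exp((\beta H_f+o(1))/h)$ [HKS89].

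**Theorem 4.2.** *Under Assumption 2.1, the following hold.*

1. *The exponent $W_\beta$ is nondecreasing in $\beta$, and $W_\beta\le\beta H_f$.*
2. *If $\nabla^2f\succeq-2\pi^2/\beta^2$ everywhere, then $W_\beta=\beta H_f$.*
3. *If the Hessian at every index-one saddle has an eigenvalue below $-2\pi^2/\beta^2$, then $W_\beta<\beta H_f$.*
4. *As $\beta\to\infty$, $W_\beta\to2\max_{I\not\ni m_*}S_I(f_I)<\infty$.*

The threshold in items 2 and 3 is the crossover temperature predicted by instanton theory [Aff81]. By item 4, cooling makes the SGD exponent diverge while the quantum exponent stays bounded. Both theorems are proved in Appendix C.

## 5 Discussion

The saddle barrier and the Agmon distance are the two extremes of a single formula, which holds on all smooth Morse landscapes on the torus. On a resonant double well at low temperature, friction doubles the exponent of QTW. In return, it removes the need for resonance. Three questions remain open.

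- What is the prefactor? We determine only the exponential order.
- Does the upper bound hold with finitely many jump operators? Our proof uses all momentum kicks.
- How do the errors depend on $d$? Our estimates lose factors such as $h^{-Cd}$, so they say nothing when $d$ is comparable to $1/h$.

## Appendix A. Tunneling Estimates for the Schrödinger Operator

### A.1 Decay estimates

The first two lemmas use the weighted method of Agmon and Combes–Thomas, and the device of filling in the wells [HS84, DS99]. For a real Lipschitz function $w$, the quadratic form of $e^{w/h}(H-z)e^{-w/h}$ is
$$Q(\psi)=\|h\nabla\psi\|^2-\|\psi\nabla w\|^2+2i\operatorname{Im}\langle\psi\nabla w,h\nabla\psi\rangle+\langle\psi,(f-z)\psi\rangle.\tag{7}$$

**Lemma A.1.** *Fix $\lambda>0$. Put $V=(\lambda-f)_+$ and $\tilde G(z)=(H+V-z)^{-1}$ for $\operatorname{Re}z<\lambda$.*

*(a) If $|\nabla w|^2\le(f-\lambda)_+$, then $\|e^{w/h}\tilde G(z)e^{-w/h}\|\le(\lambda-\operatorname{Re}z)^{-1}$.*

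*(b) If $E\le\lambda-c$ with $c>0$ fixed, then $\|e^{\operatorname{dist}_\lambda(\cdot,U_\lambda)/h}P_E\|\lesssim1$.*

*(c) Let $U_\lambda=U^-\sqcup U^+$, and let $z$ lie outside the spectrum of $H$. The blocks $F=1_{U^+}G1_{U^-}$ and $\tilde F=1_{U^+}\tilde G1_{U^-}$ satisfy*
$$\|\tilde F\|\le(1+\lambda\|\tilde G\|)^2\|F\|,\qquad \|F\|\le(1+\lambda\|G\|)^2\|\tilde F\|.$$

*Proof.* For (a), take the real part of (7) with $f+V$ in place of $f$. For (b), use $\psi_j=\tilde G(E_j)V\psi_j$, part (a) and (F1).

For (c), let $r,\tilde r$ be the compressions of $G,\tilde G$ to $L^2(U_\lambda)$. The resolvent identities give $\tilde r=r(1-V\tilde r)=(1-\tilde rV)r$. Since $V$ commutes with $1_{U^-}$,
$$[1_{U^-},\tilde r]=(1-\tilde rV)\,[1_{U^-},r]\,(1-V\tilde r).$$
The outer factors have inverses $1+rV$ and $1+Vr$. Both resolvents equal their transposes, so the two commutators have norms $\|\tilde F\|$ and $\|F\|$. ∎

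**Lemma A.2.** *Let $D(z)$ be the distance between two closed sets $\Omega,\Omega'$ in the metric $\operatorname{Re}\sqrt{f-z}\,|dx|$. Uniformly on compact sets of nonreal $z$,*
$$h\log\|1_{\Omega'}G(z)1_\Omega\|\le-D(z)+o(1).$$

*Proof.* Let $w$ be $1-\kappa$ times the distance from $\Omega$ in this metric. It suffices to bound $\|e^{w/h}G(z)e^{-w/h}\|$ for each fixed $\kappa>0$.

Suppose $\|\psi\|=1$ and $|\nabla w|\le a$ on the support of $\psi$. With $p=\|h\nabla\psi\|$, the sum of the first three terms of (7) has real part at least $p^2-a^2$. Its imaginary part has modulus at most $2ap$. So this sum lies in the parabolic region $\{\zeta:\operatorname{Re}\sqrt{-\zeta}\le a\}$.

On a small ball about $x_0$ we may take $a=(1-\kappa/2)\operatorname{Re}\sqrt{f(x_0)-z}$. The point $z-f(x_0)$ is then at a positive distance from the region. Hence $|Q(\psi)|\ge c\|\psi\|^2$ whenever $\psi$ is supported in a sufficiently small ball, of radius independent of $h$.

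Take a smooth partition $\sum\vartheta_n^2=1$ subordinate to such balls. If $\psi=e^{w/h}G(z)e^{-w/h}v$, then
$$Q(\vartheta_n\psi)=\langle\vartheta_n^2\psi,v\rangle+O(h)\big(\|\psi\|^2+\|h\nabla\psi\|^2\big).$$
The real part of (7) gives $\|h\nabla\psi\|^2\le C\|\psi\|^2+\|v\|\|\psi\|$. Summing over $n$ yields $\|\psi\|\le C\|v\|$ for small $h$. ∎

### A.2 Proof of Theorem 3.3

**Step 1: choosing an energy.** The function $S$ is continuous on $[\lambda',\lambda'']$. For large $K$, the function $S(\lambda)+K(\lambda-\frac{\lambda'+\lambda''}2)^2$ attains its minimum at an interior point $\lambda_0$. Thus, for some real $T$,
$$S(\lambda)\ge S(\lambda_0)+T(\lambda-\lambda_0)-K(\lambda-\lambda_0)^2\quad\text{on }[\lambda',\lambda''].\tag{8}$$
Put $U_0^\pm=U^\pm\cap U_{\lambda_0}$. Let $F,\tilde F$ be the blocks of Lemma A.1 for these sets at level $\lambda_0$. Let $D(z)$ be the distance of Lemma A.2 between them.

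**Step 2: extra decay off the real axis.** For small $0<\delta<r$, let $\mathbb D$ be the disc with center $\lambda_0+r$ and radius $r+\delta$. The point $\lambda_0$ lies at distance $\delta$ from its left edge. Let $z\in\partial\mathbb D$ and $\lambda=\operatorname{Re}z$.

We have $\operatorname{Re}\sqrt{f-z}\ge\sqrt{(f-\lambda)_+}$, so $D(z)\ge S(\lambda)$ when $\lambda\ge\lambda_0$. When $\lambda<\lambda_0$, gradient lines of length $O(\delta)$ join $U_0^\pm$ to $U_\lambda$. This gives $D(z)\ge S(\lambda)-C\delta^{3/2}$.

Let $\Sigma$ be the part of $\partial\mathbb D$ where $\lambda\ge\lambda_0+r/2$ and $|\operatorname{Im}z|\ge r/2$. Every path from $U_0^-$ to $U_0^+$ has length at least $r/(2\|\nabla f\|_\infty)$ in the shell $\{\lambda_0\le f\le\lambda_0+r/2\}$. For $z\in\Sigma$, on this shell $(f-\lambda)_+=0$, whereas
$$\operatorname{Re}\sqrt{f-z}\ge\frac{|\operatorname{Im}z|}{2\sqrt{|f-z|}}\ge\frac{\sqrt r}7 .$$
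Combining these bounds with (8), we get $D\ge D_*$ on $\partial\mathbb D$, where
$$D_*(z)=S(\lambda_0)+T(\lambda-\lambda_0)-K(\lambda-\lambda_0)^2-C\delta^{3/2}+c\,r^{3/2}1_\Sigma(z).$$
The constants $c,C>0$ do not depend on $r$ or $\delta$.

Let $\mathcal P$ be the harmonic extension of $D_*$ to $\mathbb D$. Under harmonic measure from $\lambda_0$, the variable $\lambda-\lambda_0+\delta$ lies in $[0,4r]$ and has mean $\delta$. So $\lambda-\lambda_0$ has mean zero and variance at most $4r\delta$. The Poisson kernel is at least $\delta/(3r)$, and $\Sigma$ covers at least a third of the circle. Therefore
$$\mathcal P(\lambda_0)\ge S(\lambda_0)+\delta\big(c\sqrt r/9-4Kr-C\sqrt\delta\big).$$
Choose first $r$ and then $\delta$ so small that
$$\mathcal P(\lambda_0)>S(\lambda_0),\qquad D_*\le S(\lambda')+\varepsilon,$$
and $\overline{\mathbb D}\subset\{\lambda'<\operatorname{Re}z<\lambda''\}$. The second inequality is possible because $S$ is nonincreasing.

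**Step 3: positivity below the filled potential.** Let $z_0<\lambda_0$ be real. Then
$$\tilde G(z_0)=h^{-1}\int_0^\infty e^{-t(H+V-z_0)/h}\,dt$$
has a positive kernel. Apply the Feynman–Kac formula and Schilder's lower bound to a tube around a path from the interior of $U_0^-$ to the interior of $U_0^+$, as in [Sim84]. Optimizing the speed along the path gives
$$\liminf_{h\to0}h\log\|\tilde F(z_0)\|\ge-\int_{\rm path}\sqrt{\max(f,\lambda_0)-z_0}\,|dx| .$$
Choose a nearly optimal path for $S(\lambda_0)$, and then $z_0\in\mathbb D$ close to $\lambda_0$. Since $\mathcal P$ is continuous,
$$\liminf_{h\to0}h\log\|\tilde F(z_0)\|>-\mathcal P(z_0).\tag{9}$$
Fix a small circle $\mathcal C$ about $z_0$ inside $\mathbb D\cap\{\operatorname{Re}z<\lambda_0\}$.

**Step 4: the maximum principle.** Suppose the conclusion fails for a given $\eta$ along a sequence $h\to0$. Split $F=F_{\rm low}+F_{\rm high}$ by inserting $P_E+(1-P_E)$. Outside the strip $|\operatorname{Im}z|<\eta$, we then have $\|F_{\rm low}\|\le e^{-(S(\lambda')+\varepsilon)/h}$. The function $F_{\rm high}$ is analytic and uniformly bounded on $\overline{\mathbb D}$.

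By Lemma A.2, $h\log\|F_{\rm high}\|\le-D_*+o(1)$ on the part of $\partial\mathbb D$ outside the strip. The logarithm of the norm of an analytic function is subharmonic. Hence, on $\mathcal C$,
$$h\log\|F_{\rm high}\|\le-\mathcal P+O(\eta)+o(1).$$
The $O(\eta)$ term accounts for the harmonic measure of the strip.

Since $\mathcal P\le S(\lambda')+\varepsilon$, the same bound holds for $F$ on the part of $\mathcal C$ outside the strip. By Lemma A.1(c), it also holds there for $\tilde F$. Now $\tilde F$ is analytic and uniformly bounded on and inside $\mathcal C$. Averaging over $\mathcal C$ gives
$$h\log\|\tilde F(z_0)\|\le-\mathcal P(z_0)+O(\eta)+o(1).$$
For small $\eta$ this contradicts (9). ∎

## Appendix B. Technical Details for Damped Tunneling Walks

### B.1 Proof of Lemma 3.1

The Fourier transform of $g$ is $\hat g(\nu)=1/(2\cosh(\theta\nu/4))$. In the variable $x=\rho^{1/4}X\rho^{1/4}$, the generator $\mathcal D$ becomes the bounded self-adjoint map
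$$x\mapsto\int B_a^\dagger xB_a\,da-J^{[\hat g]}x-xJ^{[\hat g]}.$$
Also $\rho^{1/4}[B_a,X]\rho^{1/4}=L_ax-xL_{\bar a}^\dagger$. Expand the squared norm of this operator and average over time with $g$. The square terms produce $J^{[\hat g]}$. In the cross terms, components of $B_a$ with frequencies $\nu,\nu'$ acquire the factor $2\cosh(\theta(\nu-\nu')/4)\,\hat g(\nu-\nu')=1$. ∎

### B.2 Decay of coherences

In B.2 and B.3 the bath is the Metropolis bath. Write $X^\mu=X^{[\chi_\mu]}$ and $\zeta=h^{1/4}$. The Gaussian $\chi_\mu(\nu)$ is negligible when $|\nu-\mu|\ge\zeta$, while $e^{\theta\zeta}\lesssim1$. Define
$$\begin{aligned}\Gamma_{E,E'}(Y)^2&=\sum_k\|P_E[A_k,Y]P_{E'}\|_2^2\\&=\int\sum_{E_i\le E,\,E_j\le E'}\big|\psi_i(y)\,(Y\psi_j)(y)-(Y^T\psi_i)(y)\,\psi_j(y)\big|^2dy .\end{aligned}\tag{10}$$
The second equality is Parseval's identity.

**Lemma B.1.** *For fixed $K$, bounded $E$ and $\|X\|\le1$,*
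$$\int_{|\mu|\le K}\Gamma_{E+\mu/2,\,E-\mu/2}(X^\mu)^2\,d\mu\lesssim e^{\theta E}\mathcal E_0(X).$$

*Proof.* With $\mu=E_i-E_j-\omega$, expanding the matrix products gives
$$[A_k^{[\chi_\omega]},X]_{ij}=[A_k,X^\mu]_{ij}.$$
Apart from $p_k$ and normalizations, the weight of this entry in $\mathcal E_0$ is
$$e^{-\theta(E_i+E_j+|\omega|)/2}=e^{-\theta\max(E_i-\mu/2,\;E_j+\mu/2)}.$$
This is at least $e^{-\theta E}$ on the entries in question.

For $|k|\le e^{\varepsilon/h}$ we have $1/p_k\le e^{C\varepsilon/h}$. For $Y=X^\mu$, the Gaussian filter and elliptic regularity bound every Sobolev norm of the functions in (10) by a power of $1/h$. Hence the sum over $|k|>e^{\varepsilon/h}$ is negligible. ∎

**Lemma B.2** (Time reversal). *If $Z^T=-Z$ and $\|Z\|\le1$, then $\|Z\|_\rho^2\lesssim\mathcal E_0(Z)$.*

*Proof.* Take bounded $E$ and $\mu\ge0$, and put
$$E_\pm=E\pm\mu/2,\quad \Gamma=\Gamma_{E_+,E_-}(Z^\mu),\quad N=e^{\theta E/2}\|Z\|_\rho,\quad \eta=e^{-\varepsilon/h}.$$
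The non-negligible entries of $Z^{\pm\mu}P_{E_-}$ and $P_{E_+}Z^\mu$ have $(E_i+E_j)/2\le E+\zeta$. So these operators have Hilbert–Schmidt norm $\lesssim N$.

The operator $Y=Z^\mu+Z^{-\mu}$ is antisymmetric, since $(Z^\mu)^T=-Z^{-\mu}$. For the same reason, $\Gamma_{E_-,E_-}(Y)\le2\Gamma$. We bound $YP_{E_--\zeta}$ on three regions of the torus.

- On $M_1=\{n_{E_-}\ge\eta^2\}$, consider the vectors $u=(\psi_j(y))_j$ and $v=((Y\psi_j)(y))_j$ over $E_j\le E_-$. The integrand of $\Gamma_{E_-,E_-}(Y)^2$ is $\|u\otimes v+v\otimes u\|^2\ge2\|u\|^2\|v\|^2$. Hence $\|1_{M_1}YP_{E_-}\|_2\le2\eta^{-2}\Gamma$.
- On $M_2=\{n_{E_-}<\eta^2,\ n_{E_+}\ge\eta\}$, the triangle inequality in (10) gives $\|1_{M_2}Z^\mu P_{E_-}\|_2\le\eta^{-1}\Gamma+\eta\|P_{E_+}Z^\mu\|_2$.
- On the remaining set $M_3$, we have $\|1_{M_3}P_{E_+}\|\le\eta$. Up to a negligible error, $Z^\mu P_{E_--\zeta}$ has its range in that of $P_{E_+}$. So its restriction to $M_3$ has norm $\lesssim\eta N$.

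In the same way, $\|1_{M_2\cup M_3}P_{E_-}\|\le\eta^2$ bounds the restriction of $Z^{-\mu}P_{E_--\zeta}$ to $M_2\cup M_3$. The filters are nonnegative, so
$$\|Z^\mu P_{E_--\zeta}\|_2\le\|YP_{E_--\zeta}\|_2\lesssim\eta^{-2}\Gamma+\eta N.$$

Square this, multiply by $e^{-\theta E}$, integrate over $0\le\mu\le K+1$, and sum over $E\in\zeta\mathbb N$ with $E\le K+1$. Each entry with $E_j\le E_i\le K$ is counted for an interval of $\mu$ of length $h$, at some $E\le(E_i+E_j)/2+3\zeta$. Antisymmetry accounts for the entries with $E_i<E_j$. By Lemma B.1,
$$\|Z\|_\rho^2\lesssim\eta^{-4}\mathcal E_0(Z)+\eta^2\|Z\|_\rho^2+e^{-\theta K/2}.$$
Absorb the middle term. Since $\varepsilon$ and $K$ are arbitrary, the lemma follows. ∎

Transposition maps $B_{k,\omega}$ to $B_{k,-\omega}$. So it preserves $\mathcal E_0$, and taking the antisymmetric part does not increase $\mathcal E_0$.

Split $X=X_{\rm s}+X_{\rm a}$ into its symmetric and antisymmetric parts. With $\nu=E_i-E_j$, the antisymmetric part of $X(t)$ has entries $\cos(t\nu)(X_{\rm a})_{ij}+i\sin(t\nu)(X_{\rm s})_{ij}$. Apply Lemma B.2 to it and integrate against the even function $g$. The cross terms vanish, and
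$$\int g\cos^2(t\nu)\,dt\ge\tfrac14,\qquad\int g\sin^2(t\nu)\,dt=\tfrac14\big(1-\operatorname{sech}(\theta\nu/2)\big).$$
We obtain
$$\|X_{\rm a}\|_\rho^2+\sum_{i,j}\sqrt{\rho_i\rho_j}\,\min(1,|E_i-E_j|)^2|X_{ij}|^2\lesssim\mathcal E(X).\tag{11}$$
This contains the second claim of Proposition 3.1.

### B.3 Proof of Proposition 3.1

Fix a small $\varepsilon$ and a large $K$. Choose regular values $0<\lambda_1<\lambda_2<\cdots$ extending beyond $K+1$, with $\lambda_1<\varepsilon$ and spacings in $[\varepsilon/2,\varepsilon]$. Choose a clear energy $\tau_l$ in the middle third of $(\lambda_l,\lambda_{l+1})$. Write
$$P_l=P_{\tau_l},\qquad Y_l=P_lXP_l,\qquad\delta_l^2=e^{\theta\tau_l}\mathcal E(X).$$

**Step 1: approximate commutation.** By (11) and clearness, for $l\le l'$,
$$\|[H,Y_l]\|_2\lesssim\delta_l,\qquad\|P_lY_{l'}-Y_l\|_2\lesssim\delta_{l'}.\tag{12}$$
We claim also that $\Gamma_{\tau_l,\tau_l}(Y_l)\lesssim\delta_l$. There is $|t|\le\theta$ with $\mathcal E_0(X(t))\le C\mathcal E(X)$. By Lemma B.1 at energy $\tau_l+h$, there is $\mu\in[0,h]$ such that $\tilde X=X(t)^\mu/\chi_\mu(0)$ satisfies $\Gamma_{\tau_l,\tau_l}(\tilde X)\lesssim\delta_l$.

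The filter taking $X$ to $\tilde X$ is $1+O(|\nu|/h)$, and it is negligible for $|\nu|\ge2\zeta$. So (11) and clearness give
$$\|(\tilde X-Y_l)P_l\|_2+\|P_l(\tilde X-Y_l)\|_2\lesssim\delta_l.$$
By (10) and (F1), $\Gamma_{\tau_l,\tau_l}(\tilde X-Y_l)\lesssim\delta_l$, which proves the claim.

**Step 2: $X$ is nearly scalar in each well.** Fix $l$ and put
$$u_y=\sum_{E_j\le\tau_l}\psi_j(y)\psi_j,\qquad x(y)=\frac{\langle u_y,Y_lu_y\rangle}{\|u_y\|^2},\qquad r(y)=\|(Y_l-x(y))u_y\|.$$
By (F2), $\|u_y\|\ge1$ on a fixed neighborhood of $U_{\lambda_l}$. The integrand of $\Gamma_{\tau_l,\tau_l}(Y_l)^2$ equals $2\|u_y\|^2r(y)^2$. Hence $\int r^2\lesssim\delta_l^2$ over that neighborhood.

Tile the torus by cubes whose side is a large power of $h$, and keep those that meet $U_{\lambda_l}$. By (F1), $\langle u_{y'},u_y\rangle\ge1/2$ when $y,y'$ lie in equal or touching cubes. Evaluating $\langle u_{y'},Y_lu_y\rangle$ from both sides gives
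$$|x(y)-x(y')|\lesssim r(y)+r(y').$$
There are polynomially many cubes. Averaging over cubes and chaining shows that, on each component $\Omega$ of $U_{\lambda_l}$, the function $x$ is within $\lesssim\delta_l$ in $L^2$ of a constant $x_{l,\Omega}\in[-1,1]$. Thus
$$\|(Y_l-x_{l,\Omega})P_l1_\Omega\|_2\lesssim\delta_l.\tag{13}$$

Let $l\le l'$, and let $\Omega'$ be a component of $U_{\lambda_{l'}}$. Multiply (13) at level $l'$ on the left by $P_l$ and use (12):
$$\|(Y_l-x_{l',\Omega'})P_l1_{\Omega'}\|_2\lesssim\delta_{l'}.\tag{14}$$
If $\Omega\subset\Omega'$, then (13), (14) and $\|P_l1_\Omega\|_2^2\ge\operatorname{vol}\Omega>0$ give $|x_{l,\Omega}-x_{l',\Omega'}|\lesssim\delta_{l'}$.

For $m\in\mathcal M$, let $x_m$ be the constant of its component at the first level $\lambda_l>f(m)$. Then
$$|x_m-x_{l,\Omega}|\lesssim\delta_l\quad\text{whenever }m\in\Omega.\tag{15}$$

**Step 3: reduction to the minima.** A unit vector $\psi$ in the range of $P_l$ has $\langle\psi,f\psi\rangle\le\tau_l$. By Markov's inequality, $P_l1_{U_{\lambda_{l+1}}}P_l\ge cP_l$. Summing (14) over the components at level $l+1$ and using (15), we get
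$$\|P_l(X-x_{m_*})P_l\|_2\lesssim\delta_{l+1}+\max_{f(m)<\lambda_{l+1}}|x_m-x_{m_*}|.$$
The entries of $X$ with $|E_i-E_j|\ge\varepsilon$ are controlled by (11). Group the remaining entries below $K$ by the first $l$ with $\max(E_i,E_j)\le\tau_l$. This gives
$$\operatorname{Var}(X)\lesssim e^{C\varepsilon/h}\Big(\mathcal E(X)+\sum_me^{-\theta f(m)}|x_m-x_{m_*}|^2\Big)+e^{-\theta K/2}.\tag{16}$$

**Step 4: tunneling links the constants.** Let $E$ attain (1) for $m,m'$, and put $S=\operatorname{dist}_E(m,m')$. Let $l$ be the first level with $\lambda_l>E$. Choose $\lambda'\in(E,\lambda_l)$ so that $[\lambda',\lambda_l]$ contains no critical value.

Call two components $\Omega,\Omega'$ of $U_{\lambda_l}$ *linked* if
$$\|1_{\Omega'}P_lG(z)1_\Omega\|\ge e^{-(S+2\varepsilon)/h}\quad\text{for some }z\text{ with }|\operatorname{Im}z|\ge\eta.$$
Here $\eta$ is the smallest of the constants that Theorem 3.3 gives for the finitely many splittings of $U_{\lambda_l}$. A splitting that separates $m$ from $m'$ has $S(\lambda')\le S$, so some linked pair crosses it. Consequently a chain of linked components joins $m$ to $m'$.

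For a linked pair, (13) and $\|[Y_l,P_lG(z)]\|\le\eta^{-2}\|[H,Y_l]\|$ give
$$|x_{l,\Omega'}-x_{l,\Omega}|\;\|1_{\Omega'}P_lG(z)1_\Omega\|\lesssim\delta_l.$$
Together with (15), this yields
$$|x_m-x_{m'}|^2\lesssim e^{(\Phi(m,m')+C\varepsilon)/h}\,\mathcal E(X).$$
By (2), each $m$ is joined to $m_*$ by a chain whose steps have $\Phi\le\beta f(m)+W_\beta$. Insert the resulting bound in (16). Since $\varepsilon$ and $K$ are arbitrary, the proposition follows. ∎

### B.4 Proof of Proposition 3.2

**Step 1: a dividing set at each energy.** Use the levels of B.3. Call $l$ *low* if
$$b_l:=(\Phi_I-\beta\lambda_{l+1})/2>0.$$
For low $l$, no component of $U_{\lambda_{l+1}}$ contains minima from both sides of the cut. Write $U_{\lambda_{l+1}}=U_l^-\sqcup U_l^+$, where $U_l^-$ is the side of $I$ and may be empty. By the definition of $\Phi_I$, the two parts are at $\operatorname{dist}_{\lambda_{l+1}}$-distance at least $b_l$. Put
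$$w_l=\min\big(\operatorname{dist}_{\lambda_{l+1}}(\cdot,U_l^-),\,b_l\big),\qquad\Omega_l=\{w_l<b_l/2\},\qquad Q_l=P_l1_{\Omega_l}P_l.$$
The function $d_l=\operatorname{dist}_{\lambda_{l+1}}(\cdot,U_{\lambda_{l+1}})$ satisfies $d_l\ge w_l$ on $\Omega_l$, and $d_l\ge b_l-w_l$ off $\Omega_l$.

**Step 2: commutators.** Apply Lemma A.1 at level $\lambda_{l+1}$. Let $z$ lie on a rectangle around the spectrum below $\tau_l$, with its right side at $\operatorname{Re}z=\tau_l$, so that $\|G(z)\|\le h^{-d-1}$. Parts (a) and (c) give $\|1_{U_l^+}G1_{U_l^-}\|\lesssim e^{-b_l/h}$.

Now use the identity
$$G=\tilde G+\tilde G(V+VGV)\tilde G.$$
Since $w_l=0$ on $U_l^-$ and $w_l=b_l$ on $U_l^+$, it gives $\|e^{w_l/h}Ge^{-w_l/h}\|\lesssim1$. By contour integration, the same bound holds with $G$ replaced by $R=P_l$ or $R=HP_l$.

Let $A,A'$ be multiplication operators of norm at most one. By Lemma A.1(b) and the inequalities for $d_l$,
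$$\|P_lA\,1_{\Omega_l^c}R\,1_{\Omega_l}A'P_l\|\lesssim e^{-b_l/h}.$$
Insert $1=1_{\Omega_l}+1_{\Omega_l^c}$ in $[H,Q_l]$ and in $[P_lAP_l,Q_l]$. Since $A$ commutes with $1_{\Omega_l}$, each commutator becomes a sum of at most four such terms or their adjoints. Therefore
$$\|[H,Q_l]\|_2+\|[P_lAP_l,Q_l]\|_2\lesssim e^{-b_l/h}.\tag{17}$$

**Step 3: gluing the levels.** Let $k\le l$ be low. Distances decrease as the energy rises, and $U_k^\pm\subset U_l^\pm$. It follows that $d_k\ge b_l/2$ on the symmetric difference of $\Omega_k$ and $\Omega_l$. Lemma A.1(b) then gives $\|Q_k-P_kQ_lP_k\|\lesssim e^{-b_l/h}$.

Put $\Pi_1=P_1$ and $\Pi_l=P_l-P_{l-1}$ for $l>1$, and define
$$X=\sum_{l\text{ low}}\Pi_lQ_l\Pi_l .$$
By (17) and clearness, the off-diagonal blocks $\Pi_kQ_l\Pi_{k'}$ have norm $\lesssim e^{-b_l/h}$. Hence $\|XP_l-Q_l\|_2\lesssim e^{-b_l/h}$, and (17) holds with $XP_l$ in place of $Q_l$. It also holds for $X(t)P_l$, with an extra factor $1+|t|$.

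The bound on $\|[H,X]\|_\rho$ follows block by block. The bound on $\|X\|_\rho$ holds because $Q_l=0$ when $\lambda_{l+1}<f_I$.

**Step 4: the Dirichlet form.** Let $B=A^{[q]}$ be a jump of a local bath, and let $Z=\Pi_kA\Pi_l$ with $k\le l$ low. The case $k>l$ is symmetric. On the frequencies of this block,
$$|q|+|q'|\lesssim e^{C\varepsilon/h}e^{-\theta(\tau_l-\tau_k)/4}=:\bar q.$$
In the entry $[Z^{[q]},X]_{ij}$, compare each value of $q$ with $q(E_i-E_j)$. The mean value theorem gives
$$\|[Z^{[q]},X]\|_2\lesssim\bar q\,\big(\|[Z,X]\|_2+\|Z\|_2\|[H,X]P_l\|_2\big)\lesssim\bar q\,e^{-b_l/h}.$$
Passing to $\|\cdot\|_\rho$ contributes a factor $\lesssim e^{C\varepsilon/h}e^{-\theta(\tau_k+\tau_l)/4}$. So the block has weighted norm $\lesssim e^{(C\varepsilon-\Phi_I/2)/h}$.

In the remaining nonzero blocks, the larger energy $E_i$ is at least $\Phi_I/\beta-C\varepsilon$. There the filter and the weights alone supply a factor $e^{C\varepsilon/h}e^{-\theta E_i/2}$, and $\sum_i|A_{ij}|^2\le1$. This gives the same bound. Apply these estimates to $X(t)$ and integrate over $a$ and $t$. Since $\int g(t)(1+|t|)^2dt=O(\theta^2)$, the bound on $\mathcal E(X)$ follows.

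**Step 5: the two states.** Let $m\in I$ have $f(m)=f_I$, and let $l$ be the first level with $\lambda_l>f_I$. This level is low when $\varepsilon$ is small.

Take normalized smooth bumps of width $\sqrt h$ at $m$ and at $m_*$. They are eigenvectors of $H$ up to an error $O(h)$, with eigenvalues $f_I$ and $0$. So $P_l$ changes them by $o(1)$. The first is supported in $\Omega_l$ and the second in its complement. Their normalized projections are the required $\xi$ and $\xi'$. ∎

## Appendix C. Technical Details for Quantum-Classical Comparisons

### C.1 Proof of Theorem 4.1

**Lower bound.** Choose a cut $I$ that separates $m$ from $m'$ and has $\Phi_I=\Phi^*(m,m')$. Consider a loop with $\mathcal A<\Phi_I$, and let $E$ be the minimum of $f$ on it. Then $\beta E<\Phi_I$, so each component of $U_E$ belongs to one side of the cut.

Along the loop, $\frac14|\dot x|^2+f-E\ge|\dot x|\sqrt{f-E}$. If the minimum were attained on both sides, we would get $\mathcal A\ge\beta E+2S_I(E)\ge\Phi_I$. So each loop with $\mathcal A<\Phi_I$ has a well-defined side.

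This side is locally constant, because the two sides of a slightly higher sublevel set are disjoint compact sets. The constant loops at $m$ and $m'$ therefore cannot be joined within $\{\mathcal A<\Phi_I\}$.

**Upper bound.** We show that every cut $I$ is crossed by a pair of minima whose constant loops can be joined with action at most $\Phi_I+\varepsilon$. This suffices: let $I$ be the set of minima reachable from $m$ with action at most $\Phi^*(m,m')+\varepsilon$. If $m'\notin I$, then $\Phi_I\le\Phi^*(m,m')$, and the crossing pair would enlarge $I$.

Let $E$ attain $\Phi_I$, and let $\delta>0$ be small. If a component of $U_{E+\delta}$ contains minima from both sides, use constant loops inside it.

Otherwise take a path between the two sides of $U_E$ with Agmon length at most $S_I(E)+\delta^2$. It has a subarc between the two sides of $U_{E+\delta}$ on which $f\ge E+\delta$. Traverse this subarc at speed $2\sqrt{f-E}$, and let $T$ be the time taken. By concavity of the square root and optimality of $E$,
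$$\delta T\le\int\big(\sqrt{f-E}-\sqrt{f-E-\delta}\,\big)|dx|\le S_I(E)+\delta^2-S_I(E+\delta)\le\tfrac12\beta\delta+\delta^2 .$$
So a round trip fits in time $\beta+2\delta$.

Start with a loop of that duration resting at the first endpoint of the subarc. Grow an excursion out along the subarc and back, until it reaches the second endpoint. Transfer the resting time to the second endpoint, and then retract the excursion. Throughout, the action is at most
$$(\beta+2\delta)(E+\delta)+2S_I(E)+2\delta^2=\Phi_I+O(\delta).$$
Rescaling the duration to $\beta$ costs another $O(\delta)$. Finally, join the endpoints to local minima by constant loops in $U_{E+\delta}$. ∎

### C.2 Proof of Theorem 4.2

Let $E_I$ be the first energy at which $S_I$ vanishes. Then
$$W_\beta=\max_{I\not\ni m_*}\ \min_{E\ge f_I}\big[\beta(E-f_I)+2S_I(E)\big],\qquad H_f=\max_{I\not\ni m_*}(E_I-f_I).$$
Monotonicity is immediate, and the choice $E=E_I$ completes item 1. Item 4 follows from the right-continuity of $S_I$.

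For item 2, lift a path of loops from $m$ to $m_*$ to $\mathbb R^d$, and let $\bar x$ be the centroid of a loop. Taylor's formula and Wirtinger's inequality give
$$\mathcal A(x)\ge\beta f(\bar x)+\int_0^\beta\Big(\tfrac14|\dot x|^2-\frac{\pi^2}{\beta^2}|x-\bar x|^2\Big)dt\ge\beta f(\bar x).$$
The centroids trace a path from $m$ to $m_*$. By Theorem 4.1, $\Phi^*(m,m_*)\ge\beta\Phi^{\rm cl}(m,m_*)$, so $W_\beta\ge\beta H_f$.

For item 3, the two sides of a cut first meet at an index-one saddle at level $E_I>f_I$. Let $-\Lambda$ be its negative eigenvalue. Integrating along the corresponding eigenvector gives
$$S_I(E_I-b)\le(1+o(1))\frac{\pi b}{\sqrt{2\Lambda}}\qquad(b\downarrow0).$$
If $\Lambda>2\pi^2/\beta^2$, then $2S_I(E_I-b)<\beta b$ for small $b$. So $\Phi_I<\beta E_I$ for each of the finitely many cuts. ∎

## References

- [AA17] E. Andriyash, M. H. Amin. Can quantum Monte Carlo simulate quantum annealing? arXiv:1703.09277.
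- [Aff81] I. Affleck. Quantum-statistical metastability. *Phys. Rev. Lett.* 46 (1981).
- [BZ26] S. Becker, M. Zworski. Optimal relaxation for Witten Lindbladians. arXiv:2609.13121.
- [CC77] C. G. Callan, S. Coleman. Fate of the false vacuum II. *Phys. Rev. D* 16 (1977).
- [CKG23] C.-F. Chen, M. J. Kastoryano, A. Gilyén. An efficient and exact noncommutative quantum Gibbs sampler. arXiv:2311.09207.
- [CLW+23] Z. Chen, Y. Lu, H. Wang, Y. Liu, T. Li. Quantum Langevin dynamics for optimization. arXiv:2311.15587.
- [CR25] C.-F. Chen, C. Rouzé. Quantum Gibbs states are locally Markovian. arXiv:2504.02208.
- [DLL24] Z. Ding, B. Li, L. Lin. Efficient quantum Gibbs samplers with Kubo–Martin–Schwinger detailed balance condition. arXiv:2404.05998.
- [DS99] M. Dimassi, J. Sjöstrand. *Spectral Asymptotics in the Semi-Classical Limit.* Cambridge University Press, 1999.
- [FLM11] S. Fujiié, A. Lahmar-Benbernou, A. Martinez. Width of shape resonances for non globally analytic potentials. *J. Math. Soc. Japan* 63 (2011).
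- [GKZ24] D. Gamarnik, B. T. Kiani, A. Zlokapa. Slow mixing of quantum Gibbs samplers. arXiv:2411.04300.
- [Has13] M. B. Hastings, with an appendix by M. H. Freedman. Obstructions to classically simulating the quantum adiabatic algorithm. *Quantum Inf. Comput.* 13 (2013).
- [HKS89] R. Holley, S. Kusuoka, D. Stroock. Asymptotics of the spectral gap with applications to the theory of simulated annealing. *J. Funct. Anal.* 83 (1989).
- [HS84] B. Helffer, J. Sjöstrand. Multiple wells in the semi-classical limit I. *Comm. Partial Differential Equations* 9 (1984).
- [HS86] B. Helffer, J. Sjöstrand. Résonances en limite semi-classique. *Mém. Soc. Math. France* 24–25 (1986).
- [IMS+16] S. V. Isakov et al. Understanding quantum tunneling through quantum Monte Carlo simulations. *Phys. Rev. Lett.* 117 (2016).
- [LCL26] Y. Lu, Z. Chen, T. Li. Metastability in quantum dynamics for optimization. arXiv:2610.06000.
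- [LSL23] Y. Liu, W. J. Su, T. Li. On quantum speedups for nonconvex optimization via quantum tunneling walks. *Quantum* 7 (2023). arXiv:2209.14501.
- [Mil75] W. H. Miller. Semiclassical limit of quantum mechanical transition state theory for nonseparable systems. *J. Chem. Phys.* 62 (1975).
- [RFA24] C. Rouzé, D. Stilck França, Á. M. Alhambra. Efficient thermalization and universal quantum computing with quantum Gibbs samplers. arXiv:2403.12691.
- [SHO+26] J. Shen, D. Herman, G. Ozgul et al. From quantum tunneling to classical optimization through instantons. arXiv:2610.06797.
- [Sim84] B. Simon. Semiclassical analysis of low lying eigenvalues II. Tunneling. *Ann. of Math.* 120 (1984).
- [SSJ23] B. Shi, W. J. Su, M. I. Jordan. On learning rates and Schrödinger operators. *J. Mach. Learn. Res.* 24 (2023).
- [Zwo12] M. Zworski. *Semiclassical Analysis.* American Mathematical Society, 2012.
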